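# A Conditioning Threshold for the Multivariate Spectral Gradient Algorithm on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of Hu's multivariate spectral gradient algorithm on the Moreau-Yosida regularization of a strongly convex, possibly nonsmooth function. The algorithm keeps its coordinatewise secant quotients in an interval $(\epsilon,1/\epsilon)$. We take $\epsilon$ small, fix the other parameters, and assume exact proximal points and a line search weight $\rho<1$. Let $\kappa$ bound the condition number of the regularization. If $\kappa-1\le c\epsilon$, then $O(\log(1/\epsilon))$ iterations per digit of accuracy suffice in every dimension. If $C\epsilon\le\kappa-1\le\sqrt\epsilon$, the worst case over all dimensions is $\Theta(1/\epsilon)$ iterations per digit. The lower bound comes from a problem in $O(\log(1/\epsilon))$ variables on which the proximal point method contracts by a factor $O(\epsilon)$, while the algorithm contracts only by $1-O(\epsilon)$.

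## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and possibly nonsmooth, and consider the problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1}$$

For $\lambda>0$, its solutions are the minimizers of the Moreau-Yosida regularization

$$F(x)=\min_{z}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\tag{2}$$

whose gradient we denote by $g$. The next proposition follows from $F^*=f^*+\frac\lambda2\|\cdot\|^2$ and the duality between strong convexity and Lipschitz gradients.

**Proposition 1** (see Proposition 12.60 in [1]). *For $m>0$ put*

$$L=\frac1\lambda,\qquad \mu=\frac m{1+\lambda m},\qquad \eta=L-\mu.$$

*(i) If $f$ is $m$-strongly convex, then $F$ is $\mu$-strongly convex and $g$ is $L$-Lipschitz. Consequently,*

$$\|g(x)-g(z)-L(x-z)\|\le\eta\|x-z\|.\tag{3}$$

*(ii) A $\mu$-strongly convex function whose gradient has a Lipschitz constant smaller than $L$ is the regularization of a finite $m$-strongly convex function.*

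The condition number of $F$ is thus at most $\kappa=1+\eta/\mu$. When $\eta$ is small, the problem is easy for anyone who can evaluate (2): the proximal point method [2] multiplies the distance to the solution by at most $\lambda\eta$ in each iteration.

The multivariate spectral gradient method of Han et al. [3] gives each coordinate its own secant stepsize, which suits diagonal Hessians. Hu [4] applied it to $F$, with the nonmonotone line search of Zhang and Hager [5] and a safeguard interval $(\epsilon,1/\epsilon)$ for the secant quotients. That paper treats global convergence, gives no rate, and uses $\epsilon=10^{-10}$ in its experiments. For strongly convex $f$ and exact evaluations, R-linear convergence follows from [5]. However, the usual estimate, based only on the safeguard interval, guarantees a relative decrease of order $\epsilon^2$ per iteration, however small $\eta$ is.

Much more is known for the scalar spectral method of Barzilai and Borwein [6]. It converges R-linearly on strictly convex quadratics [7], and Li et al. [8] found open sets of instances on which it is not superlinear. Yang and Yuan [9] showed that its worst-case factor on quadratics is exactly $(\kappa-1)/(\kappa+1)$, matching an example of Li and Sun [10]. We know of no corresponding published result for the multivariate method.

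When $\kappa$ is close to one, $F$ is close to a quadratic with diagonal Hessian, so one might expect the multivariate method to be fast as well. We determine, up to a constant factor, how close $\kappa$ has to be. Let $r(\eta,\epsilon)$ be the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all dimensions, all $m$-strongly convex $f$ with minimizer $x^*$, and all starting points. A terminating run counts as zero. For exact evaluations, fixed parameters with line search weight $\rho<1$, and small $\epsilon$, we prove that

$$\frac1{1-r(\eta,\epsilon)}=\begin{cases}O\Big(1+\dfrac{\log(1/\epsilon)}{\log(\epsilon/\eta)}\Big),&\eta\le c_0\epsilon,\\[3mm] \Theta(1/\epsilon),&C_0\epsilon\le\eta=O(\sqrt\epsilon).\end{cases}\tag{4}$$

Increasing $\eta$ by a constant factor therefore raises the cost of a digit from at most order $\log(1/\epsilon)$ to order $1/\epsilon$. The lower bound persists for all larger $\eta$. To obtain it, we prescribe a self-similar run and then fit a function to it. This is a familiar strategy for counterexamples; see, for instance, [11, 12].

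Section 2 states the algorithm. Section 3 proves the upper bounds, Section 4 constructs the slow problem, and Section 5 concludes.

## 2. Algorithm

We state Algorithm 5 of [4] with exact values $F_k=F(x_k)$ and $g_k=g(x_k)$. A second subscript denotes a coordinate.

**Algorithm 2.** Choose $x_0$, $\sigma\in(0,1)$, $\beta,\delta>0$, $\gamma\ge0$, $\rho\in[0,1)$, and $\epsilon\in(0,1)$. Put $E_0=1$, $J_0=F_0$, $h_{0,i}=1$ for all $i$, and $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise put $d_{k,i}=-g_{k,i}/h_{k,i}$.

*Step 2.* Let $\alpha_k$ be the largest number in the grid $\{\beta2^{-j}:j\ge0\}$ with

$$F(x_k+\alpha_kd_k)\le J_k+\sigma\alpha_kg_k^Td_k.\tag{5}$$

Put $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

*Step 3.* Put $E_{k+1}=\rho E_k+1$ and $J_{k+1}=(\rho E_kJ_k+F_{k+1})/E_{k+1}$.

*Step 4.* Put $y_k=g_{k+1}-g_k+\gamma s_k$. Let $h_{k+1,i}$ be the quotient $y_{k,i}/s_{k,i}$ if it is defined and positive, and $s_k^Ty_k/s_k^Ts_k$ otherwise. Replace it by $\delta$ if it lies outside $(\epsilon,1/\epsilon)$. Increase $k$ by one and return to Step 1.

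*Remarks.* (i) Exact values meet every tolerance allowed in [4]. Hence a run of Algorithm 2 is also a run of the original algorithm.

(ii) Throughout, $c$, $C$, and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $\lambda,\sigma,\beta,\delta,\gamma,\rho$.

(iii) We write

$$P_k=-g_k^Ts_k,\quad D_k=J_k-F_{k+1},\quad Z_k=J_k-F_k,\quad \rho_k=1-1/E_k,$$

and $D_{-1}=0$. Then $0\le\rho_k\le\rho$ and $\rho_k\to\rho$. Steps 2 and 3 give

$$D_k\ge\sigma P_k,\qquad Z_{k+1}=\rho_{k+1}D_k,\qquad J_{k+1}\le J_k-(1-\rho)D_k.\tag{6}$$

In particular $Z_k\ge0$. By convexity, the nonnegative stepsizes satisfying (5) form an interval containing zero.

## 3. Convergence Rates

In this section we normalize $\min F=0$ and put

$$H=L+\gamma,\qquad h_-=\min\{1,\delta,H/2\},\qquad h_+=\max\{1,\delta,2H\}.$$

**Assumption A.** (i) $f$ is $m$-strongly convex and $\eta\le L/2$.

(ii) $\epsilon$ is smaller than a sufficiently small constant; in particular, $[h_-,h_+]\subset(\epsilon,1/\epsilon)$.

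For $\omega\in[1,2]$ and an iteration $K$ of the run, write $\langle a_k\rangle=\sum_{k=0}^K\omega^ka_k$. The first lemma collects what we need from the line search.

**Lemma 3.** *Under Assumption A, the following hold.*

*(i) With $Q_k=-g_k^Td_k$, one has $\alpha_k\ge\min\{\beta,(1-\sigma)Q_k/(L\|d_k\|^2)\}\ge c\epsilon$.*

*(ii) $\langle\|s_k\|^2\rangle\le C\langle D_k\rangle$.*

*(iii) If $N\ge1$, $\omega\le1+c/N$, and $\langle\|g_k\|^2\rangle\le N\langle D_k\rangle$ for every $K$, then $F_k\le\omega^{-k}F_0$ for all $k$.*

*Proof.* (i) Since $F_k\le J_k$ and $g$ is $L$-Lipschitz, every stepsize up to $2(1-\sigma)Q_k/(L\|d_k\|^2)$ satisfies (5). Moreover, $Q_k=\sum_ih_{k,i}d_{k,i}^2\ge\epsilon\|d_k\|^2$.

(ii) Strong convexity and (6) give

$$\tfrac\mu2\|s_k\|^2\le F_{k+1}-F_k+P_k\le Z_k+P_k\le D_{k-1}+D_k/\sigma.$$

(iii) We have $J_k=F_k+Z_k\le\|g_k\|^2/(2\mu)+D_{k-1}$, so $\langle J_k\rangle\le CN\langle D_k\rangle$. By (6),

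$$\omega^{K+1}J_{K+1}-J_0=\langle\omega J_{k+1}-J_k\rangle\le(\omega-1)\langle J_k\rangle-(1-\rho)\langle D_k\rangle\le0.\qquad\square$$

Call a coordinate $i$ *low* at time $k$ if $h_{k,i}<h_-$, and *high* if $h_{k,i}>h_+$. Let $V_k$ and $U_k$ be the sums of $g_{k,i}^2$ over the low and the high coordinates, respectively. Put $\nu_k=y_k-Hs_k$ and $p_{k,i}=|\nu_{k,i}|/\alpha_k$. By (3),

$$\|\nu_k\|\le\eta\|s_k\|,\qquad\|p_k\|\le\eta\|d_k\|.\tag{7}$$

**Lemma 4.** *Under Assumption A, if $i$ is low or high at time $k+1$, then*

$$0<|g_{k,i}|\max\{H,h_{k+1,i}\}\le2h_{k,i}p_{k,i},\qquad|g_{k+1,i}-g_{k,i}|\le2|\nu_{k,i}|.\tag{8}$$

*If it is high, then also*

$$|g_{k+1,i}|\le\max\{|g_{k,i}|,\,2|\nu_{k,i}|\}.\tag{9}$$

*Proof.* We omit $i$. Both replacement values in Step 4 lie in $[h_-,h_+]$. Hence $s_k\ne0$ and $h_{k+1}=H+\nu_k/s_k$. The definitions of $h_\pm$ then give

$$2|\nu_k|\ge\max\{H,h_{k+1}\}|s_k|.$$

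Now (8) follows from $|s_k|=\alpha_k|g_k|/h_k$ and $g_{k+1}-g_k=(h_{k+1}-\gamma)s_k$. In the high case this increment has the sign opposite to $g_k$, which gives (9). $\square$

**Theorem 5.** *Under Assumption A, Algorithm 2 satisfies*

$$F_k\le\Big(1+\frac c{\epsilon^{-1}+\eta^2\epsilon^{-2}}\Big)^{-k}F_0.$$

*Proof.* By Lemma 3(i), the coordinates that are not high satisfy

$$\|g_k\|^2-U_k\le h_+Q_k\le CD_k/\epsilon.\tag{10}$$

For the high ones we use the potential

$$\Phi_{k,i}=g_{k,i}^2\max\{0,\log(h_{k,i}/h_+)\}.$$

Let $i$ be high at time $k+1$. If $|g_{k+1,i}|\le|g_{k,i}|$, then (8) and $\log u\le(u^2-1)/2$ give

$$\Phi_{k+1,i}\le\Phi_{k,i}+g_{k,i}^2\log\frac{2p_{k,i}}{|g_{k,i}|}\le\Phi_{k,i}+2p_{k,i}^2-\tfrac12g_{k+1,i}^2.$$

Otherwise $|g_{k+1,i}|\le2|\nu_{k,i}|$ by (9), and $\Phi_{k+1,i}\le4\nu_{k,i}^2\log(1/\epsilon)$. Since $\alpha_k\ge c\epsilon$, both cases yield

$$\Phi_{k+1,i}+\tfrac12g_{k+1,i}^2\le\Phi_{k,i}+C\nu_{k,i}^2/\epsilon^2.$$

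All other coordinates have $\Phi_{k+1,i}=0$. Thus $\Phi_k=\sum_i\Phi_{k,i}$ satisfies

$$\Phi_{k+1}+\tfrac12U_{k+1}\le\Phi_k+C\eta^2\epsilon^{-2}\|s_k\|^2,\qquad0\le\Phi_k\le U_k\log(1/\epsilon),$$

with $U_0=0$. Multiply the first inequality by $\omega^{k+1}$ and sum over $k<K$. If $(\omega-1)\log(1/\epsilon)\le1/4$, we obtain

$$\langle U_k\rangle\le C\eta^2\epsilon^{-2}\langle\|s_k\|^2\rangle.$$

With (10) and Lemma 3(ii), this gives $\langle\|g_k\|^2\rangle\le C(\epsilon^{-1}+\eta^2\epsilon^{-2})\langle D_k\rangle$. The value of $\omega$ in the theorem is at most $1+c\epsilon$, so it meets the restriction above. Lemma 3(iii) completes the proof. $\square$

When $\eta$ is a small multiple of $\epsilon$, the low coordinates can be controlled too.

**Theorem 6.** *There is a constant $c_0\in(0,1/e)$ such that, if Assumption A holds and $\eta\le c_0\epsilon$, then*

$$F_k\le\Big(1+\frac cM\Big)^{-k}F_0,\qquad M=\Big\lceil\frac{2\log(1/\epsilon)}{\log(\epsilon/\eta)}\Big\rceil.$$

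*Proof.* Fix a coordinate, omit its index, and suppose that it is low or high at time $k$. Let $j$ be the last time before $k$ at which it is not high; time zero is such a time. Put $j'=\max\{j,k-M\}$, and call $\{j',\dots,k-1\}$ the window of $k$. Multiplying the first inequality in (8) over the window gives

$$\prod_{l=j'}^{k-1}\frac{|g_l|}{2p_l}\le\frac{h_{j'}}H.$$

Either $h_{j'}\le h_+$, or there are $M$ factors and $h_{j'}<1/\epsilon$. In both cases some $l$ in the window has $|g_l|\le C\epsilon^{-1/M}p_l$. Apply (9) from time $l$ to time $k-1$, and then the second inequality in (8). Since all stepsizes are at most $\beta$, we get

$$g_k^2\le C\epsilon^{-2/M}\sum_{l=j'}^{k-1}p_l^2\le C\frac\epsilon\eta\sum_{l=j'}^{k-1}p_l^2.\tag{11}$$

Each $l$ belongs to at most $M$ windows. Moreover, the windows of distinct low times are disjoint, because a low coordinate is not high.

Let $\omega^M\le2$. Summing (11) over times and coordinates and using (7) gives

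$$\langle V_k\rangle\le C\epsilon\eta\langle\|d_k\|^2\rangle,\qquad\langle U_k\rangle\le CM\epsilon\eta\langle\|d_k\|^2\rangle.$$

We have $\|d_k\|^2\le\|g_k\|^2/h_-^2+V_k/\epsilon^2$ and $M\le1+2\log(1/\epsilon)$. For small $c_0$, these estimates and the first inequality in (10) imply

$$\langle\|d_k\|^2\rangle\le C\langle\|g_k\|^2\rangle,\qquad\langle Q_k\rangle\ge\frac{\langle\|g_k\|^2\rangle}{2h_+}.\tag{12}$$

For every $\theta\in(0,\beta]$,

$$P_k=\alpha_kQ_k\ge\theta Q_k-\frac{\theta^2L}{1-\sigma}\|d_k\|^2.$$

This is clear if $\alpha_k\ge\theta$; otherwise the right side is negative by Lemma 3(i). Take $\theta$ to be a small constant. Then (6) and (12) give $\langle\|g_k\|^2\rangle\le C\langle D_k\rangle$, and Lemma 3(iii) applies with $\omega=1+c/M$. $\square$

## 4. A Slow Problem

In the run constructed here, three coordinates take turns having a very small quotient. This forces the line search to choose a very small stepsize $\alpha$ in every late iteration. We first find this cycle and then show how the algorithm reaches it from its prescribed start.

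We build a function $F$ close to $\frac12\|x\|^2$ and multiply it by a number $a\in[L/2,L]$ at the end. As long as no quotient is replaced, running the algorithm on $aF$ amounts to running it on $F$ with initial scalings $1/a$ and with $\gamma/a$ in place of $\gamma$. In this section, therefore, $\gamma$ stands for $\gamma/a$, and $H=1+\gamma$. Constants are uniform in $a$.

Sequences $x_k,g_k,h_k$ are called *consistent* with stepsizes $\alpha_k$ if, in each coordinate,

$$s_k:=x_{k+1}-x_k=-\alpha_kg_k/h_k\ne0,\qquad g_{k+1}=g_k+(h_{k+1}-\gamma)s_k.\tag{13}$$

With $e_k=g_k-x_k$, the second relation reads

$$e_{k+1}-e_k=(h_{k+1}-H)s_k.\tag{14}$$

**Lemma 7.** *For small $\alpha>0$, put $q=1-\alpha/H$. There are $\vartheta=O(\alpha)$ and $3$-periodic sequences $\chi_j,\hat h_j$ such that*

$$x_{k,i}=(-q)^k\chi_{k+i},\qquad g_k=(I+\vartheta\mathbf 1\mathbf 1^T)x_k,\qquad h_{k,i}=\hat h_{k+i}\qquad(i=0,1,2)$$

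*are consistent with the constant stepsize $\alpha$. Writing $s_{k,i}=(-q)^k\xi_{k+i}$, the values are those of Table 1 up to factors $1+O(\alpha)$.*

Table 1: The cycle, with $\varphi=(1+\sqrt5)/2$.

| $j$ | position $\chi_j$ | scaling $\hat h_j$ | step $\xi_j$ |
|---|---|---|---|
| 0 | $1$ | $\alpha/2$ | $-2$ |
| 1 | $1$ | $H$ | $-\alpha/H$ |
| 2 | $-1$ | $\varphi H$ | $\alpha/(\varphi H)$ |

*Proof.* Put $w=\vartheta(\chi_0+\chi_1+\chi_2)$. The relations (13) become

$$\xi_j=-q\chi_{j+1}-\chi_j,\qquad\hat h_{j+1}=H-\frac{(1+q)w}{\xi_j},\qquad\xi_j\hat h_j=-\alpha(\chi_j+w).$$

Set $\xi=(-2,\alpha u_1,\alpha u_2)$ and $(1+q)w=\alpha v$. The first relation determines $\chi$ smoothly, with $\chi=(1,1,-1)$ at $\alpha=0$. It remains to solve

$$u_1\Big(H+\frac{\alpha v}2\Big)=-\chi_1-w,\quad u_2\Big(H-\frac v{u_1}\Big)=-\chi_2-w,\quad H-\frac v{u_2}=\frac\alpha2(\chi_0+w).$$

At $\alpha=0$, the first two equations have the nondegenerate solution $u_1=-1/H$, $u_2=1/(H(1+v))$. The third then becomes $v(1+v)=1$, which has the simple root $v=\varphi-1$. The implicit function theorem gives a smooth solution for small $\alpha$. The third equation also gives $\hat h_0=\alpha/2+O(\alpha^2)$. $\square$

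We next fix the stepsizes of the whole run. All of them belong to the grid.

Let $\alpha_0$ be the largest grid value with $L\alpha_0\le2(1-\sigma)$, and let $\alpha_1$ be the largest with $\alpha_1\le(1-\sigma)/8$. Given a small grid value $\alpha$, put $\alpha_k=2^{1-k}\alpha_1$ for $1\le k<K$ and $\alpha_k=\alpha$ for $k\ge K$, where $K$ is determined by

$$1\le\sigma(1-\rho)\,\alpha_{K-1}/\alpha<2.\tag{15}$$

Thus $K=\log_2(1/\alpha)+O(1)$. Put

$$\tau=a\alpha_0,\qquad q_0=1-\tau,\qquad T=(\rho+q_0^2)^{1/2},$$

$$R_0=1,\qquad R_1=|q_0|,\qquad R_k=\sqrt{\alpha_k}\,T\quad(k\ge2).$$

We assume $|q_0|\ge\alpha$, which the final choice of $a$ will ensure. Data at time one extend consistently to time zero by the coordinatewise formulas

$$h_0=1/a,\qquad g_0=\frac{g_1}{1-(h_1-\gamma)\tau},\qquad x_0=x_1+\tau g_0.\tag{16}$$

The next lemma brings the stepsize down to $\alpha$, using one coordinate for each halving.

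**Lemma 8.** *Let $\zeta>0$ be sufficiently small, and let $\alpha$ be sufficiently small in terms of $\zeta$. There are consistent sequences in $\mathbb R^K$, with $h_{0,i}=1/a$, that have the following properties. Here $J_k$ and $Z_k$ are formed from the values $F_k=\frac12\|x_k\|^2$.*

*(i) All scalings lie in $[c\zeta\alpha,C]$. Also $e_k=0$ for $k\ge K$, $h_{K,i}=H+O(\alpha)$, and $h_{k,i}=H$ for $k>K$.*

*(ii) For $1\le k<K$ there is $t_k\le\|s_k\|$ with $t_k\asymp\sqrt{\alpha_k}\,T$ and*

$$F_{k+1}-J_k+\sigma P_k=-\zeta t_k^2.\tag{17}$$

*(iii) $\|x_K\|\asymp T$ and $Z_K=\rho_K\sigma\alpha_{K-1}\|x_K\|^2/H+O(\zeta\alpha T^2)$.*

*(iv) For $k<K$ and all $l\ne k$, one has $\|e_k\|\le C\alpha R_k$ and $\|x_k-x_l\|\ge cR_k$.*

*Proof.* Number the coordinates $0,\dots,K-1$. Put $I_1=\{1,3,4,\dots,K-1\}$ and $I_k=\{k\}$ for $2\le k<K$. At time $k$, the coordinates in $I_k$ receive a scaling $\ell_k\in(0,\alpha_k]$, chosen below.

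Define $g_1=x_1$ by

$$x_{1,0}=q_0,\qquad x_{1,1}=x_{1,2}=\zeta\alpha T,\qquad x_{1,i}=\frac{(\zeta\alpha)^2T}{\sqrt{\alpha_i}}\quad(i\ge3).$$

Let $h_{1,i}=\ell_1$ on $I_1$ and $h_{1,i}=H$ elsewhere. By (16), $x_{0,0}=1$, $x_{0,2}=O(\zeta)$, and the rest of $x_0$ has norm $O(\alpha)$. Also $\|e_0\|=O(\alpha)$. Since $1-q_0^2\ge c$, we have $F_0-F_1\asymp1$. Hence, for every choice of $\ell_1$,

$$Z_1+q_0^2\asymp T^2,\qquad J_1\le CT^2.$$

For $k\ge2$, all entries of $e_k$ are set to zero except

$$e_{k,k}=(\ell_k-H)s_{k-1,k}\qquad(k<K).\tag{18}$$

Relations (13) and (14) now determine the sequences from the numbers $\ell_k$.

We choose $\ell_k$ inductively. Let $G$ and $X$ be the norms of $g_k$ and $x_k$ on $I_k$; these two restrictions point in the same direction. We maintain

$$G\asymp X\asymp\frac{\zeta\alpha T}{\sqrt{\alpha_k}},\qquad h_{k,i}=H+O(\alpha)\quad(i\notin I_k),\tag{19}$$

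and, for $k\ge2$,

$$|x_{k,1}|\ge cT,\qquad F_k\le J_k\le J_1,\qquad Z_k\le\alpha_{k-1}(2J_1+T^2).\tag{20}$$

The initial data satisfy (19).

Let $t_k=\alpha_kG/\ell_k$ be the length of the step on $I_k$. Then (17) is the equation

$$\Big(\frac12+\zeta\Big)t_k^2+(\sigma G-X)t_k=Z_k+\sum_{i\notin I_k}\frac{\alpha_k}{h_{k,i}}\Big(1-\sigma-\frac{\alpha_k}{2h_{k,i}}\Big)x_{k,i}^2.$$

Both sides are continuous in $\ell_k$, and the right side is $\asymp\alpha_kT^2$. The left side is $O(\zeta^2\alpha_kT^2)$ at $\ell_k=\alpha_k$ and tends to infinity as $\ell_k\to0$. So there is a solution. Since $G,X=O(\zeta\sqrt{\alpha_k}\,T)$, it satisfies

$$t_k\asymp\sqrt{\alpha_k}\,T,\qquad\ell_k\asymp\zeta\alpha.$$

By (17),

$$Z_{k+1}=\rho_{k+1}(\sigma P_k+\zeta t_k^2)=\rho_{k+1}\sigma\alpha_k\|x_k\|^2/H+O(\zeta\alpha_kT^2).\tag{21}$$

For small $\zeta$, (17) and (21) preserve the last two assertions in (20).

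The step at time one multiplies the coordinates in $I_1$ by a factor of magnitude $\asymp1/(\zeta\alpha)$. Hence $|x_{2,1}|\asymp T$ and $|x_{2,i}|\asymp\zeta\alpha T/\sqrt{\alpha_i}$ for $i\ge2$. Outside $I_k$, a coordinate is multiplied by $1-\alpha_k/h_{k,i}$. Any product of these factors over $1\le k<K$ lies in $[1/2,1]$, because $\sum_{1\le k<K}\alpha_k\le1/4$. This preserves the estimates of $G$, $X$, and $x_{k,1}$, with constants independent of $k$.

For $k\ge2$, (18) gives $|e_{k,k}|\le C\alpha_kX\le C\zeta\alpha t_k$. By (14), $h_{k+1,k}=H+O(\alpha)$, and all other scalings outside $I_{k+1}$ equal $H$. This completes the induction and proves (i), (ii), and the first half of (iv). Assertion (iii) follows from (21) and $\|x_K\|^2=\|x_{K-1}\|^2+O(\alpha T^2)$.

It remains to separate the iterates. Coordinate $0$ equals $1$, then $q_0$, and then shrinks without changing sign. It separates $x_0$ from all later points by $c$, and $x_1$ from all later points by $c|q_0|$. Coordinate $1$ separates $x_1$ from $x_2,\dots,x_{K-1}$ by $cT$.

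Now let $2\le k<K$ and $l>k$. If $|x_{l,1}|\le|x_{k+1,1}|/2$, then $\|x_l-x_k\|\ge cT$. Otherwise $|x_{l,k}|\ge ct_k$, because after time $k+1$ coordinates $1$ and $k$ shrink at the same rate, apart from one factor $1+O(\alpha)$. As $x_{l,k}$ and $x_{k,k}$ have opposite signs, $\|x_l-x_k\|\ge cR_k$. Since $R_k$ decreases for $k\ge2$, these cases prove (iv). $\square$

We can now join the two pieces.

**Theorem 9.** *Fix $\lambda,\beta,\delta>0$, $\gamma\ge0$, $\sigma\in(0,1)$, and $\rho\in[0,1)$. There is a constant $C_0$ such that, for every sufficiently small $\epsilon$, there are $n\le\log_2(1/\epsilon)+C_0$, a convex $f:\mathbb R^n\to\mathbb R$, and $x_0$ with the following properties.*

*(i) The regularization of $f$ is $C^\infty$, is quadratic near its minimizer $0$, and has all Hessian eigenvalues in $[L-C_0\epsilon,L]$. The function $f$ is $m$-strongly convex whenever $\eta\ge C_0\epsilon$.*

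*(ii) In the run of Algorithm 2 from $x_0$, every quotient $y_{k,i}/s_{k,i}$ lies in $(\epsilon,1/\epsilon)$, so none is replaced.*

*(iii) For some $q\in[1-C_0\epsilon,1)$, one has $\|x_{k+1}\|=q\|x_k\|>0$ for all $k\ge n$.*

*Proof.* We first fix a small constant $\zeta$ and then let $\alpha$ be small. The symbol $o(1)$ refers to $\alpha\to0$ and is uniform in $k$. Denote the positions from Lemma 8 by $\tilde x_k$, and define $b>0$ by

$$\bar z=\frac\rho{1-\rho},\qquad\bar w=\bar z+1-\sigma,\qquad2b^2=\bar w\,\frac\alpha H\|\tilde x_K\|^2.\tag{22}$$

Then $b\asymp\sqrt\alpha\,T$.

*Adding the cycle.* Append three coordinates, so that $n=K+3$. From time $K$ on, they follow the cycle of Lemma 7, with positions and gradients multiplied by $b$. We extend each of them backward, omitting its index.

Put $h_k=H$ for $3\le k<K$ and solve (13) backward to time three. Since $\alpha_{K-1}=O(\alpha)$, this gives $|g_k|\asymp b$ and a constant value $e_k=e=O(\alpha b)$ for these $k$. Next put

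$$\hat g=\frac{g_3}{1-\alpha_2/H},\qquad s_1=(1+\sqrt\alpha)\hat g,\qquad h_2=H+\frac e{s_1},\qquad g_2=\frac{g_3}{1-\alpha_2/h_2}.$$

Set $x_2=g_2-e$ and $g_1=x_1=x_2-s_1$. Then $h_2=H+O(\alpha)$ and $g_1=-(\sqrt\alpha+O(\alpha))\hat g$. Hence $h_1=-\alpha_1g_1/s_1$ is positive and of order $\sqrt\alpha$. Finally apply (16). The resulting sequences are consistent, and their positions and gradients at times zero and one are $O(\alpha T)$.

*The function.* Let $A=\operatorname{diag}(I_K,\,I_3+\vartheta\mathbf 1\mathbf 1^T)$, where $I_K$ and $I_3$ are identity matrices. The combined sequences satisfy $g_k=Ax_k$ for $k\ge K$. By Lemma 8(iv), the preceding estimates, and $|q_0|\ge\alpha$,

$$\|g_k-Ax_k\|\le C\alpha R_k\qquad(k<K).$$

By Lemma 8(iv) again, for a small constant $c_1$ the closed balls with centers $x_k$ and radii $c_1R_k$, $k<K$, are disjoint. They contain neither another iterate nor the limit $0$.

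Take a smooth function $\Theta:\mathbb R\to\mathbb R$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

$$F(x)=\frac12x^TAx+\sum_{k<K}(g_k-Ax_k)^T(x-x_k)\,\Theta\Big(\frac{\|x-x_k\|^2}{c_1^2R_k^2}\Big).$$

Then, for all $k$ and $x$,

$$F(x_k)=\tfrac12x_k^TAx_k,\qquad\nabla F(x_k)=g_k,\qquad\|\nabla^2F(x)-I\|\le C_1\alpha.\tag{23}$$

The constant $C_1\ge1$ depends on neither $n$ nor $a$.

Now choose $a=L(1-2C_1\alpha)$. If $L\alpha_0=1$, then $q_0=2C_1\alpha$; otherwise $|q_0|\ge c$. In both cases $|q_0|\ge\alpha$, as assumed. The Hessian eigenvalues of $aF$ lie in $[L(1-3C_1\alpha),L(1-C_1\alpha)]$. Proposition 1(ii) therefore provides $f$.

It remains to check that the line search selects the prescribed stepsizes. At time zero this follows from the definition of $\alpha_0$ and the Hessian bounds. For $k\ge1$, put

$$\psi_k(\theta)=F(x_k+\theta s_k)-J_k+\sigma\theta P_k.$$

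By Remark (iii) in Section 2, it suffices to show that $\psi_k(1)\le0<\psi_k(2)$.

*The times $1\le k<K$.* For $0\le k<K$, the three added coordinates contribute $O(2^{-k}b^2)$ to $P_k$ and to $F_k-F_{k+1}$. Put $\varrho=\max\{\rho,1/2\}$. By the linear recursion

$$Z_{k+1}=\rho_{k+1}(Z_k+F_k-F_{k+1}),\tag{24}$$

their contribution to $Z_k$, for $1\le k\le K$, is

$$O(k\varrho^kb^2)=O(K\varrho^K\alpha_kT^2)=o(1)\,\alpha_kT^2.$$

Here we used $b^2=O(2^{k-K}\alpha_kT^2)$. Thus (17) gives $\psi_k(1)=-(\zeta+o(1))t_k^2<0$. Since $\psi_k(0)\le0$ and $\nabla^2F\succeq\frac12I$,

$$\psi_k(2)\ge2\psi_k(1)-\psi_k(0)+\tfrac12\|s_k\|^2>0.$$

*The times $k\ge K$.* Put $\Delta_k=F_k-F_{k+1}$, $B_k=\frac12s_k^TAs_k$, and $z_k=Z_k/\Delta_k$. Lemma 7, Lemma 8(i), and (22) give

$$\Delta_k=(1+O(\alpha))\frac\alpha H\|\tilde x_k\|^2,\qquad B_k=(\bar w+O(\alpha))\Delta_k,\qquad P_k=\Delta_k+B_k.$$

By Lemma 8(iii) and (15), $z_K$ lies within $O(\zeta)+o(1)$ of $[\bar z,2\bar z]$. By (24), $z_{k+1}=(\rho+o(1))(z_k+1)$. The map $z\mapsto\rho(z+1)$ contracts toward $\bar z$, so every $z_k$ lies within $O(\zeta)+o(1)$ of that interval. Using (23) for the doubled step, we obtain

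$$\frac{\psi_k(1)}{\Delta_k}=\sigma\bar w-(z_k+1-\sigma)+o(1)\le-(1-\sigma)\bar w+O(\zeta)+o(1)<0,$$

$$\frac{\psi_k(2)}{\Delta_k}=(2+2\sigma)\bar w-z_k-2(1-\sigma)+o(1)\ge2\sigma\bar w-O(\zeta)-o(1)>0.$$

*Choice of $\alpha$.* With $\zeta$ fixed, all quotients for $aF$ lie in $[c_2\alpha,C]$ for a constant $c_2>0$. Given a small $\epsilon$, let $\alpha$ be the smallest grid value with $c_2\alpha>\epsilon$. Then $\alpha\asymp\epsilon$ and no quotient is replaced. The constructed sequence is therefore the run of Algorithm 2, and (i) and (ii) hold. For $k>K$ we have $\|x_{k+1}\|=(1-\alpha/H)\|x_k\|$, which proves (iii). $\square$

*Remarks.* (i) Theorem 6 gives the first line of (4). Theorems 5 and 9 give the second.

(ii) The function $f$ constructed above is smooth. For an example that is nonsmooth at its minimizer, add a variable $u$ with the term $|u|+mu^2/2$ and start from $u=0$. That variable never moves, and the rest of the run is unchanged.

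## 5. Conclusions

For exact evaluations, fixed parameters with $\rho<1$, and small $\epsilon$, the worst-case speed of the multivariate spectral gradient algorithm changes abruptly when $\kappa-1$ is of order $\epsilon$. Below this threshold, a digit costs $O(\log(1/\epsilon))$ iterations. Above it, and up to $\kappa-1$ of order $\sqrt\epsilon$, a digit costs $\Theta(1/\epsilon)$ iterations in the worst case. In particular, for no fixed $\kappa>1$ can the convergence theorem of [4] be strengthened to a linear rate that is independent of both the safeguard and the dimension.

We have not evaluated the threshold constants or decided whether the logarithm in Theorem 6 is needed. The weight $\rho=1$, which [4] also permits, is not covered.

## References

[1] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, Germany, 1998.

[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, no. 5, pp. 877–898, 1976.

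[3] L. Han, G. Yu, and L. Guan, "Multivariate spectral gradient method for unconstrained optimization," *Applied Mathematics and Computation*, vol. 201, no. 1-2, pp. 621–630, 2008.

[4] Y. Hu, "Multivariate spectral gradient algorithm for nonsmooth convex optimization problems," *Mathematical Problems in Engineering*, vol. 2015, 2015.

[5] H. Zhang and W. W. Hager, "A nonmonotone line search technique and its application to unconstrained optimization," *SIAM Journal on Optimization*, vol. 14, no. 4, pp. 1043–1056, 2004.

[6] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis*, vol. 8, no. 1, pp. 141–148, 1988.

[7] Y.-H. Dai and L.-Z. Liao, "R-linear convergence of the Barzilai and Borwein gradient method," *IMA Journal of Numerical Analysis*, vol. 22, no. 1, pp. 1–10, 2002.

[8] D. Li, X. Jiang, and M. Hong, "Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$," arXiv:2607.21579, 2026.

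[9] S. Yang and Y.-X. Yuan, "The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces," arXiv:2608.07839, 2026.

[10] D. Li and R. Sun, "On a faster R-linear convergence rate of the Barzilai-Borwein method," arXiv:2101.00205, 2021.

[11] W. F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," arXiv:1309.7922, 2013.

[12] B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: a constructive approach," arXiv:2303.10503, 2023.
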